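# A SHORT PROOF OF THE MASRY–CAMBANIS THEOREM ON TRAPEZOIDAL MONTE CARLO INTEGRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masry and Cambanis found the rate $n^{-4}$ and the asymptotic constant for the mean-square error of the trapezoidal rule with $n$ independent uniform nodes, applied to a weighted random process independent of the nodes. The weight and the covariance are twice continuously differentiable, and the covariance has third derivatives off the diagonal, understood to approach one-sided limits there boundedly. A short proof of this theorem is given, whose only distributional input is the probability that two intervals contain no node. The proof applies to every integrand whose quadratic-mean derivative is mean-square continuous and has a finite mean quadratic variation.

**Key words.** Monte Carlo integration, random processes, trapezoidal rule, empty intervals, quadratic variation

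**AMS(MOS) subject classifications.** 65D30, 60G12, 65C05

## 1. Introduction, results, and discussion.

Let $U_1,\dots,U_n$ be independent and uniformly distributed on $[0,1]$. Averaging the values $f(U_i)$ of a square integrable function estimates $I(f)=\int_0^1 f(t)\,dt$ with mean-square error of order $n^{-1}$. For smooth $f$ it is better to sort the sample into $0=t_0<t_1<\dots<t_n<t_{n+1}=1$ and use the trapezoidal rule

$$I_n(f)=\frac12\sum_{i=0}^n[f(t_i)+f(t_{i+1})](t_{i+1}-t_i).$$

Yakowitz, Krimmel, and Szidarovszky [8] showed that its mean-square error is $O(n^{-4})$ for $f\in C^2[0,1]$. Masry and Cambanis [4, Thm. 2] obtained the exact asymptotics, and did so for integrands $fX$ with $X$ a random process. The purpose of this paper is to give a short proof of their theorem, which is stated as Theorem 3 below.

All processes are real, of second order, and indexed by $[0,1]$. As in [4], they are assumed to be

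(i) independent of the sample $\{U_i\}$, and

(ii) jointly measurable.

We begin with an exact formula. Let $Y$ be a process with a mean-square continuous quadratic-mean derivative $Z$, and put

$$V(s,t)=E[Z(t)-Z(s)]^2,\qquad D(h)=\int_{1-h}^1Z(t)\,dt-\int_0^hZ(t)\,dt .$$

For $u,v,w>0$ we always write $r=u+v+w$. When $r<1$, let

$$W(u,v,w)=\int_0^{1-r}\{V(a,d)+V(b,c)+V(a,c)+V(b,d)-2V(a,b)-2V(c,d)\}\,da, \tag{1.1}$$

where $b=a+u$, $c=b+v$, $d=c+w$. Finally, $x_+=\max(x,0)$.

**THEOREM 1.** *If $Y$ has a mean-square continuous quadratic-mean derivative $Z$, then $4E[I(Y)-I_n(Y)]^2=S_n+T_n$ for every $n\ge1$, where*

$$S_n=\iint_{h,k>0,\ h+k<1}E[D(h)D(k)]\,(1-h-k)^n\,dh\,dk, \tag{1.2a}$$

$$T_n=\iiint_{u,v,w>0,\ r<1}W(u,v,w)\,\{(1-r)^n-(1-r-v)_+^n\}\,du\,dv\,dw. \tag{1.2b}$$

Rescaling these two integrals gives the rate and the constant.

**THEOREM 2.** *Let $Y$ have a mean-square continuous quadratic-mean derivative $Z$, and suppose that for some finite $A$,*

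$$Q(h)\triangleq\int_0^{1-h}V(t,t+h)\,dt=Ah+o(h),\qquad h\downarrow0. \tag{1.3}$$

*Then*

$$\lim_{n\to\infty}n^4E[I(Y)-I_n(Y)]^2=\tfrac14E[Z(1)-Z(0)]^2+\tfrac34A. \tag{1.4}$$

We call $A$ the mean quadratic variation of $Z$. Now let $X$ have mean zero and covariance $R(s,t)$, and write $R^{i,j}=\partial_s^i\partial_t^jR$. For $Y=fX$, one integration by parts evaluates $A$ and yields the main result.

**THEOREM 3** (Masry and Cambanis). *Let $f\in C^2[0,1]$. Let $R$ be of class $C^2$ on $[0,1]^2$ and of class $C^3$ off the diagonal, it being understood that $R^{3,0}(s,t)$ is bounded on $\{s<t\}$ and has a limit $R^{3,0}(t-,t)$ as $s\uparrow t$. Then*

$$E[I(fX)-I_n(fX)]^2=\frac{C(f,R)+o(1)}{(n+1)(n+2)(n+3)(n+4)}, \tag{1.5}$$

*where*

$$\begin{aligned}2C(f,R)={}&\tfrac12R(0,0)f'(0)^2+\tfrac12R(1,1)f'(1)^2-R(0,1)f'(0)f'(1)\\
&+R^{1,0}(0,0)f(0)f'(0)+R^{1,0}(1,1)f(1)f'(1)\\
&-R^{1,0}(0,1)f(0)f'(1)-R^{0,1}(0,1)f'(0)f(1)-R^{1,1}(0,1)f(0)f(1)\\
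&+[2R^{1,1}(0,0)-3R^{2,0}(0,0)]f^2(0)+[3R^{2,0}(1,1)-R^{1,1}(1,1)]f^2(1)\\
&+3\int_0^1[R^{1,1}(t,t)-2R^{2,0}(t,t)]f(t)f'(t)\,dt-3\int_0^1R^{3,0}(t-,t)f^2(t)\,dt.\end{aligned} \tag{1.6}$$

The constant (1.6) is that of [4, (1.8a)]. The convention on $R^{3,0}$ is left implicit in [4], where the one-sided limit appears in the constant and is taken under an integral sign in deriving [4, (3.16)]. It holds automatically if the third derivatives extend continuously to the diagonal from each side. We do not need such an extension, and we use no third derivative other than $R^{3,0}$.

Theorem 2 also applies to nonrandom integrands. Taking $Y=f$ and $A=0$ gives the corollary in [4] under a weaker assumption.

**COROLLARY.** *If $f'$ is Hölder continuous on $[0,1]$ with exponent greater than $\frac12$, in particular if $f\in C^2[0,1]$, then*

$$\lim_{n\to\infty}n^4E[I(f)-I_n(f)]^2=\tfrac14[f'(1)-f'(0)]^2 .$$

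The only earlier proof of Theorem 3 known to us is the original one. It uses the joint densities of up to four order statistics, with the end cells treated separately, to obtain an exact formula [4, Thm. 1]. That formula is then expanded to fourth order, and the terms of orders $n^{-1}$, $n^{-2}$, and $n^{-3}$ are found to cancel. (The formula is valid for nondifferentiable processes too. It is neither used nor reproved here.) We replace the sum over the cells of the partition by an integral over all intervals that contain no node. No densities of order statistics are then needed, the end cells play no special role, and each of $S_n$ and $T_n$ is $O(n^{-4})$ by itself.

Related later work concerns nonrandom integrands. DiCiccio and Glynn [1] obtained errors of order $n^{-2}$ for $C^2$ functions by using weights that depend on the sample locations. Einmahl and van Zuijlen [2] found the limit laws for the trapezoidal and Simpson rules with uniform nodes. Stehr and Kiderlen [7] studied the asymptotic variance of Newton–Cotes rules whose nodes form a stationary point process.

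Several of our ingredients are classical. The first equality in (2.1) is the Peano kernel form of the trapezoidal error. Computing a second moment by integrating coverage probabilities is the device of Robbins [5]. Condition (1.3) is a version in expectation of the quadratic variation by regularization of Russo and Vallois [6]. The term $\frac14E[Z(1)-Z(0)]^2$ was already singled out in [4, (1.8b), (1.10)]; formula (1.4) identifies the rest of the constant as $\frac34A$.

*Example.* Let $Z$ be standard Brownian motion and $Y(t)=\int_0^tZ$. Then $V(s,t)=|t-s|$ and $A=1$, so the limit in (1.4) is $1$. This can be checked directly. Given the nodes, the errors on different cells are uncorrelated with mean zero, and a cell of length $\ell$ contributes variance $\ell^5/120$. Each of the $n+1$ cells has $E\ell^5=5!\,n!/(n+5)!$, so the mean-square error is exactly $1/[(n+2)(n+3)(n+4)(n+5)]$.

## 2. The mean-square error.

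This section proves Theorem 1. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of square integrable random variables. By hypothesis $Y$ is a $C^1$ curve in this Hilbert space, and integrals of $Y$ and $Z$ are taken there. By (ii) and Fubini's theorem, this agrees almost surely with the pathwise meaning of $I(Y)$.

*Proof of Theorem 1.* For $0\le p<q\le1$, integration by parts gives

$$\begin{aligned}(q-p)[Y(p)+Y(q)]-2\int_p^qY(t)\,dt&=\int_p^q[(t-p)-(q-t)]Z(t)\,dt\\&=\iint_{p<s<t<q}[Z(t)-Z(s)]\,ds\,dt.\end{aligned} \tag{2.1}$$

For an interval $J=(s,t)\subset[0,1]$, write $Z_J=Z(t)-Z(s)$ and $dJ=ds\,dt$. Fix the nodes, and call $J$ *empty* if it contains none of them, that is, if it lies in one cell $(t_i,t_{i+1})$. Summing (2.1) over the cells, we get

$$2[I_n(Y)-I(Y)]=\int \mathbf 1\{J\text{ is empty}\}\,Z_J\,dJ .$$

Two given intervals $J,J'$ are both empty with probability $(1-|J\cup J'|)^n$, where $|\cdot|$ is Lebesgue measure. We take the squared norm and average over the nodes. By (i) and Fubini's theorem (the integrand is bounded),

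$$4E[I(Y)-I_n(Y)]^2=\iint\langle Z_J,Z_{J'}\rangle\,(1-|J\cup J'|)^n\,dJ\,dJ'. \tag{2.2}$$

Now split the probability as

$$(1-|J|-|J'|)_+^n+\bigl\{(1-|J\cup J'|)^n-(1-|J|-|J'|)_+^n\bigr\}. \tag{2.3}$$

*The endpoint term $S_n$.* The first part of (2.3) depends only on the lengths $h=|J|$ and $k=|J'|$. We may therefore integrate over the position of each interval first. Since

$$\int_0^{1-h}[Z(s+h)-Z(s)]\,ds=D(h),$$

this part contributes $S_n$ to (2.2).

*The overlap term $T_n$.* The second part of (2.3) vanishes unless $J$ and $J'$ overlap. Outside a null set, the endpoints of an overlapping pair are four distinct points $a<b<c<d$. Let $u,v,w$ be the successive gaps between them. Then $|J\cup J'|=r$ and $|J|+|J'|=r+v$, so the braces in (2.3) and (1.2b) agree.

The pair is either $\{(a,c),(b,d)\}$ or $\{(a,d),(b,c)\}$, and each occurs in two orders. Expanding the squares shows that

$$\begin{aligned}2\langle Z_{(a,c)},Z_{(b,d)}\rangle&=V(a,d)+V(b,c)-V(a,b)-V(c,d),\\
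2\langle Z_{(a,d)},Z_{(b,c)}\rangle&=V(a,c)+V(b,d)-V(a,b)-V(c,d).\end{aligned}$$

The sum of these is the integrand in (1.1), and $dJ\,dJ'=da\,du\,dv\,dw$ in all four cases. Hence this part contributes $T_n$. □

## 3. The rate of convergence.

We first pass to the limit in (1.2), and then evaluate $A$ for $Y=fX$.

*Proof of Theorem 2.* It suffices to show that $n^4S_n\to V(0,1)$ and $n^4T_n\to3A$.

*The endpoint term $S_n$.* Since $Z$ is continuous, $D(h)/h$ is bounded in norm and tends to $Z(1)-Z(0)$ as $h\downarrow0$. Therefore

$$\begin{aligned}n^4S_n&=\iint_{h,k>0,\ h+k<n}\Bigl\langle nD\Bigl(\frac hn\Bigr),nD\Bigl(\frac kn\Bigr)\Bigr\rangle\Bigl(1-\frac{h+k}n\Bigr)^n dh\,dk\\
&\longrightarrow V(0,1)\int_0^\infty\!\!\int_0^\infty hk\,e^{-h-k}\,dh\,dk=V(0,1),\end{aligned}$$

the integrand being dominated by a constant multiple of $hk\,e^{-h-k}$.

*The overlap term $T_n$.* Apart from its coefficient, each of the six terms of (1.1) is the integral of $V(t,t+\ell)$, for some lag $\ell\le r$, over a subinterval of $[0,1-\ell]$ of length $1-r$. It thus differs from $Q(\ell)$ by at most $r\max_{|t-s|\le r}V(s,t)$, which is $o(r)$ because $Z$ is uniformly continuous. By (1.3), as $r\to0$,

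$$W(u,v,w)=A\{r+v+(u+v)+(v+w)-2u-2w\}+o(r)=4Av+o(r).$$

Since $W$ is bounded, it follows that $W/r$ is bounded too. Therefore

$$\begin{aligned}n^4T_n&=\iiint_{u,v,w>0,\ r<n}nW\Bigl(\frac un,\frac vn,\frac wn\Bigr)\Bigl\{\Bigl(1-\frac rn\Bigr)^n-\Bigl(1-\frac{r+v}n\Bigr)_+^n\Bigr\}\,du\,dv\,dw\\
&\longrightarrow4A\iiint_{u,v,w>0}v\,(e^{-v}-e^{-2v})\,e^{-u-w}\,du\,dv\,dw=4A\Bigl(1-\frac14\Bigr)=3A.\end{aligned}$$

Here the expression in braces lies between $0$ and $e^{-r}$, so the integrand is dominated by a constant multiple of $re^{-r}$. □

*Proof of Theorem 3.* We use the standard criterion for quadratic-mean differentiability [3, §37.2]: if $R\in C^2([0,1]^2)$, then $X$ has a mean-square continuous derivative $X'$, and $\langle X^{(i)}(s),X^{(j)}(t)\rangle=R^{i,j}(s,t)$ for $i,j\in\{0,1\}$. Thus $Y=fX$ has the mean-square continuous derivative $Z=fX'+f'X$.

*The quadratic variation.* The following estimates are uniform in $t\in[h,1]$ as $h\downarrow0$. Since $f$ and $f'X$ are $C^1$, we have, in norm,

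$$Z(t)-Z(t-h)=f(t)[X'(t)-X'(t-h)]+O(h).$$

The first term on the right is $o(1)$, so

$$V(t-h,t)=f^2(t)\,\|X'(t)-X'(t-h)\|^2+o(h). \tag{3.1}$$

Put $\rho(t)=R^{1,1}(t,t)-2R^{2,0}(t,t)$ and

$$\Psi_h(t)=\int_{t-h}^tR^{1,1}(s,s)\,ds-2[R^{1,0}(t,t)-R^{1,0}(t-h,t)].$$

Because $R\in C^2$, the function $\Psi_h$ is $C^1$ and $\Psi_h(t)=h\rho(t)+o(h)$. Differentiating its definition shows that

$$\begin{aligned}\|X'(t)-X'(t-h)\|^2&=R^{1,1}(t,t)+R^{1,1}(t-h,t-h)-2R^{1,1}(t-h,t)\\
&=-\Psi_h'(t)-2[R^{2,0}(t,t)-R^{2,0}(t-h,t)].\end{aligned}$$

We insert this in (3.1), integrate over $[h,1]$, and integrate the term $f^2\Psi_h'$ by parts:

$$\frac{Q(h)}h=-\Bigl[f^2\frac{\Psi_h}h\Bigr]_h^1+2\int_h^1ff'\frac{\Psi_h}h\,dt-2\int_h^1f^2(t)\frac{R^{2,0}(t,t)-R^{2,0}(t-h,t)}h\,dt+o(1).$$

By the mean value theorem, the last quotient is bounded and tends to $R^{3,0}(t-,t)$. Hence (1.3) holds with

$$A=\rho(0)f^2(0)-\rho(1)f^2(1)+2\int_0^1\rho ff'\,dt-2\int_0^1R^{3,0}(t-,t)f^2(t)\,dt. \tag{3.2}$$

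*The asymptotic constant.* Since $(n+1)(n+2)(n+3)(n+4)\sim n^4$, Theorem 2 gives (1.5) with

$$2C(f,R)=\tfrac12\|Z(0)\|^2+\tfrac12\|Z(1)\|^2-\langle Z(0),Z(1)\rangle+\tfrac32A .$$

This becomes (1.6) on substituting (3.2) and

$$\langle Z(s),Z(t)\rangle=f'(s)f'(t)R+f(s)f'(t)R^{1,0}+f'(s)f(t)R^{0,1}+f(s)f(t)R^{1,1},$$

where $R$ and its derivatives are evaluated at $(s,t)$, and $R^{1,0}=R^{0,1}$ on the diagonal. The only terms that combine are the multiples of $f^2(0)$ and $f^2(1)$. Their coefficients are $\frac12R^{1,1}(0,0)+\frac32\rho(0)$ and $\frac12R^{1,1}(1,1)-\frac32\rho(1)$, as in the fourth line of (1.6). □
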